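# A short proof of the Hodge–Glazebrook condition for full indexability in a make-to-stock production system

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a product which is made to stock, with finite limits on inventory and backorders and a long-run average cost criterion. Its production rate is a positive, strictly increasing function of the resource allocated to it. Hodge and Glazebrook proved, for strictly concave production rates, that the product is fully indexable if the differences of its bias function are strictly decreasing in the weight given to inventory costs. We derive their theorem from one summation of the optimality equations and one interchange of actions. The proof needs neither concavity of the production rate nor any regularity of the bias, and it shows that all optimal policies at distinct weights are ordered. Separately, for linear holding and backorder costs with a penalty for lost sales, we show that the hypothesis of the theorem is equivalent to one explicit inequality.

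**Keywords** Dynamic programming · Full indexability · Interchange argument · Make-to-stock policy · Queueing control

**Mathematics Subject Classification (2000)** 90B30 · 90C39 · 90C40

## 1 Introduction

The paper concerns a facility which divides a limited resource among several products, each made to stock against Poisson demand. Hodge and Glazebrook [4] replace the limit on the resource by a charge for its use, which leaves one control problem for each product. A product is *fully indexable* if optimal policies for its problem can be chosen so that, at every inventory level, a lower charge never leads to a smaller allocation. The indices of the allocation heuristic in [4] are defined under this property. The main theorem of [4] states that it holds whenever the differences of the bias function are strictly decreasing in the reciprocal $c$ of the charge.

Indexability is due to Whittle [10], and Veatch and Wein [9] apply his ideas to make-to-stock queues with a single machine. Glazebrook et al. [3] develop the notion for a divisible resource. Niño-Mora [6] gives sufficient conditions for multi-action projects of a different kind, based on partial conservation laws. For projects with two actions it is a familiar observation that indexability follows when the advantage of one action over the other is monotone in the charge. See Meshram et al. [5] for a recent instance. The theorem of [4] is a multi-action counterpart of that observation.

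The only proof of the theorem known to us is the original one, which follows an optimal policy as $c$ grows. It rests on two preliminary propositions, which give the piecewise linear dependence of the bias on $c$ and a marginal test for optimality. A perturbation estimate then excludes new optimal policies immediately to the right of a given $c$. Strict concavity of the production rate singles out the policy which remains optimal, and the construction is repeated at each change of policy.

None of these steps is needed. The optimal cost is the minimum of finitely many affine functions of $c$, so the intervals and policies in the theorem exist without any hypothesis. It remains only to order the policies, and this can be done by comparing two values of $c$ directly, however far apart they are.

The tools are classical. The interchange of actions is the basic argument of monotone comparative statics, for which see Topkis [8]. The cost identity in Lemma 1 is a standard device of dynamic programming (DP), for which see Puterman [7]. The recursive solution of the optimality equations from a trial value of the average cost follows George and Harrison [2]. The description of the optimal cost as a lower envelope appears in [4, Proposition 1]. It is also used by Akbarzadeh and Mahajan [1], whose Lemma 2 applies an interchange to total resource use rather than to the action in each state. Our contribution is to show that these tools give the whole theorem. Every fact required is proved below.

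The model is described in Sect. 2, and the theorem is proved in Sects. 3.1 and 3.2. In Sect. 3.3 we determine exactly when its hypothesis holds for the inventory costs of [4]. That result is proved in Appendix A and is not used in the proof of the theorem.

## 2 The model

Since full indexability is a property of one product, we describe only the single product problem of [4, Sect. 3]. The inventory level lies in $\Omega=\{-M,\dots,N\}$, where $M,N\ge 0$ are integers with $M+N\ge1$. Negative levels count backorders. A resource level $a\in\{0,1,\dots,S\}$ is chosen in each state. The inventory level rises by one at rate $\lambda(a)$, except in state $N$, and falls by one at rate $\mu>0$, except in state $-M$. We assume throughout that

$$0<\lambda(0)<\lambda(1)<\dots<\lambda(S).$$

In state $i$, inventory costs accrue at rate

$$f(i)=hi^{+}+bi^{-}+D\mu I(i=-M). \tag{1}$$

Here $h,b,D\ge0$ are the holding cost rate, the backorder cost rate and the penalty for a lost sale, and $I$ is an indicator.

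A *stationary policy* is a map $\pi:\Omega\to\{0,\dots,S\}$. There are finitely many such policies. Each makes the inventory level an irreducible birth-death process, whose stationary distribution $p^\pi$ is strictly positive and satisfies

$$p^\pi(i)\lambda(\pi(i))=p^\pi(i+1)\mu,\qquad -M\le i<N. \tag{2}$$

For $c\ge0$, problem $\bar P(c)$ is to choose $\pi$ to minimise the average cost rate

$$\gamma^\pi(c)=\sum_{i\in\Omega}p^\pi(i)\{cf(i)+\pi(i)\}. \tag{3}$$

Note that $\gamma^\pi(c)$ is affine in $c$.

**Definition 1** (Full indexability) The product is fully indexable if an optimal policy $\bar\pi(c)$ for $\bar P(c)$ can be chosen for each $c\ge0$ in such a way that $\bar\pi(c)$ is componentwise nondecreasing in $c$.

*Remark 1* In [4] the function $\lambda$ is also assumed to be strictly concave. We do not assume this. Moreover, Sects. 3.1 and 3.2 make no use of the form (1) and apply to any $f:\Omega\to\mathbb R$.

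## 3 The problem $\bar P(c)$ and conditions for full indexability

### 3.1 The DP equations

Write

$$\phi(x)=\min_{0\le a\le S}\{a+\lambda(a)x\}.$$

This function is continuous and increasing, with $\phi(0)=0$. The optimality equations for $\bar P(c)$, numbered (14) in [4], are

$$\mu\Delta(c,i)=cf(i)-\gamma(c)+\phi(\Delta(c,i+1)),\qquad i\in\Omega, \tag{4}$$

where the conventions $\Delta(c,-M)=\Delta(c,N+1)=0$ take the place of the boundary indicators in [4]. For $-M<i\le N$, the quantity $\Delta(c,i)$ is the difference between the values of the bias function at $i$ and at $i-1$.

These equations have exactly one solution. To see this, replace $\gamma(c)$ by a trial value $g$, set $x_{N+1}=0$ and compute $x_N,\dots,x_{-M}$ from $\mu x_i=cf(i)-g+\phi(x_{i+1})$. By downward induction, each $x_i+g/\mu$ with $i\in\Omega$ is continuous and nonincreasing in $g$. Hence $x_{-M}$ decreases continuously and strictly from $+\infty$ to $-\infty$, and it vanishes at exactly one $g$. In particular, our $\Delta(c,i)$, $-M<i\le N$, are those of [4].

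**Lemma 1** *We have $\gamma(c)=\min_\pi\gamma^\pi(c)$. A policy $\pi$ is optimal for $\bar P(c)$ if and only if, for every $i\in\Omega$, the action $\pi(i)$ minimises $a+\lambda(a)\Delta(c,i+1)$.*

*Proof* Average (4) with respect to $p^\pi$. By (2) and the boundary conventions, the left-hand side becomes $\sum_i p^\pi(i)\lambda(\pi(i))\Delta(c,i+1)$. Using (3), we obtain

$$\gamma^\pi(c)-\gamma(c)=\sum_{i\in\Omega}p^\pi(i)\big[\pi(i)+\lambda(\pi(i))\Delta(c,i+1)-\phi(\Delta(c,i+1))\big].$$

Each weight is positive. Each bracket is nonnegative and vanishes exactly when $\pi(i)$ is a minimiser. Some policy makes all of the brackets vanish, and both assertions follow. □

### 3.2 A sufficient condition for full indexability

Part (b) of the next result is Theorem 1 of [4].

**Theorem 1** *Suppose that $\Delta(c,i)$ is strictly decreasing in $c\ge 0$ for each $-M<i\le N$.*

(a) *If $c<c'$, and $\pi$ and $\pi'$ are any optimal policies for $\bar P(c)$ and $\bar P(c')$ respectively, then $\pi\le\pi'$ componentwise.*

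(b) *There are numbers $0=C_0<C_1<\dots<C_{L+1}=\infty$ and stationary policies $\pi_0\le\pi_1\le\dots\le\pi_L$ such that $\pi_n$ is optimal for $\bar P(c)$ whenever $c\in[C_n,C_{n+1})$. In particular, the product is fully indexable.*

*Proof* (a) By Lemma 1, $\pi(N)=\pi'(N)=0$. For $i<N$, put $a=\pi(i)$, $a'=\pi'(i)$, $x=\Delta(c,i+1)$ and $x'=\Delta(c',i+1)$. Lemma 1 gives

$$a+\lambda(a)x\le a'+\lambda(a')x,\qquad a'+\lambda(a')x'\le a+\lambda(a)x'.$$

Adding these inequalities, we find that

$$\{\lambda(a')-\lambda(a)\}(x-x')\ge0. \tag{5}$$

Since $x>x'$ and $\lambda$ is strictly increasing, it follows that $a\le a'$.

(b) The minimum of the finitely many affine functions $\gamma^\pi$ coincides with a single one of them, $\gamma^{\pi_n}$ say, on each of finitely many intervals $[C_n,C_{n+1})$ which partition $[0,\infty)$. Part (a), with $c=C_n$ and $c'=C_{n+1}$, gives $\pi_n\le\pi_{n+1}$ for $n<L$. □

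*Remark 2* The hypothesis as stated in [4] also covers $i=-M$, where a different convention, $\Delta(c,-M)=-cD$, is adopted. That case only adds the requirement $D>0$, which we do not need. The longer construction in [4] has the further purpose of supplying algorithms for index computation, which we do not revisit.

*Remark 3* Part (b) remains true if the $\Delta(c,i)$ are merely nonincreasing in $c$. Let $\bar\pi(c)$ choose the smallest minimiser in each state. In the notation of the proof, $x=x'$ then gives $a=a'$, while $x>x'$ gives $a\le a'$ by (5). Hence $\bar\pi(c)$ is nondecreasing in $c$. It therefore changes only at finitely many points, and it is equal to some $\pi_n$ on each intervening interval $(C_n,C_{n+1})$. Optimality of $\pi_n$ extends to $C_n$ because all of the $\gamma^\pi$ are continuous.

### 3.3 An explicit check of the condition

We now return to the costs (1). Write $F^\pi=\sum_i p^\pi(i)f(i)$ for the average inventory cost rate under $\pi$. The superscript $S$ refers to the policy which always uses the whole resource, so that $p^S(i)$ is proportional to $\{\lambda(S)/\mu\}^i$. The proof of the following result is in Appendix A.

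**Proposition 1** *For the costs (1), the hypothesis of Theorem 1 holds if and only if $hN<F^S$.*

Solving this inequality for $h$ gives the following.

**Corollary 1** *For the costs (1) with $N\ge1$, the product is fully indexable whenever*

$$0\le h<h^*\equiv\frac{\sum_{j=-M}^{0}p^S(j)\{bj^-+D\mu I(j=-M)\}}{N-\sum_{j=1}^{N}jp^S(j)}. \tag{6}$$

*Remark 4* For $M\ge1$, the bound $\hat h$ in [4, Corollary 2] has the same numerator as (6) and the larger denominator $N$. Remark 6 of [4] refines $\hat h$ to an implicit bound, which involves a ratio like (6) evaluated under an optimal policy depending on $h$. Proposition 1 shows that the full resource policy can be used there, and that the hypothesis of Theorem 1 fails for every $h\ge h^*$. We do not claim that $h<h^*$ is necessary for full indexability itself.

*Example 1* Take $M=N=10$, $b=1.5$, $D=50$, $\mu=0.65$ and $\lambda(S)=25/25.8+0.05$, as in [4, Example 2]. Then $\hat h\approx0.003$ and $h^*\approx0.017$. The failure of full indexability reported in that example occurs at $h=0.05$.

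## Appendix A: On the monotonicity of the bias differences

The proof of Proposition 1 uses the following lemma twice.

**Lemma A.1** *Let $f$ be given by (1), let $s>hN$ and let $\ell_i>0$, $i\in\Omega$. If $y_{-M}=y_{N+1}=0$ and*

$$\mu y_i=f(i)-s+\ell_iy_{i+1},\qquad i\in\Omega, \tag{A.1}$$

*then $y_i<0$ for $-M<i\le N$.*

*Proof* The function $f$ is nonincreasing on $\{-M,\dots,0\}$ and nondecreasing on $\{1,\dots,N\}$, and $f(N)=hN<s$. Hence $\{i:f(i)\le s\}=\{k,\dots,N\}$ for some $k$.

We have $\mu y_N=f(N)-s<0$, and $\mu y_i\le\ell_iy_{i+1}$ for $k\le i<N$. Downward induction gives $y_i<0$ for $k\le i\le N$.

For $-M\le i<k$ we have $\ell_iy_{i+1}<\mu y_i$. Upward induction from $y_{-M}=0$ gives $y_i<0$ for $-M<i\le k$. □

*Proof of Proposition 1* Suppose that $hN<F^S$. We first show that no policy has a smaller inventory cost rate than the full resource policy. Set $y_{N+1}=0$ and define $y_N,\dots,y_{-M}$ by (A.1), with $s=F^S$ and $\ell_i=\lambda(S)$. Averaging (A.1) with respect to $p^S$ and using (2), we obtain $\mu p^S(-M)y_{-M}=0$. Thus Lemma A.1 applies, and every $y_i\le0$. Averaging (A.1) with respect to an arbitrary $p^\pi$ now gives

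$$F^\pi-F^S=\sum_{i\in\Omega}p^\pi(i)\{\lambda(\pi(i))-\lambda(S)\}y_{i+1}\ge0. \tag{A.2}$$

Next, fix $c<c'$ and redefine

$$y_i=\frac{\Delta(c',i)-\Delta(c,i)}{c'-c},\qquad s=\frac{\gamma(c')-\gamma(c)}{c'-c}.$$

If $\pi'$ is optimal for $\bar P(c')$, then $\gamma(c')-\gamma(c)\ge\gamma^{\pi'}(c')-\gamma^{\pi'}(c)=(c'-c)F^{\pi'}$. By (A.2), it follows that $s\ge F^S>hN$. Every chord of $\phi$ has its slope in $[\lambda(0),\lambda(S)]$. Subtracting (4) at $c$ from (4) at $c'$ and dividing by $c'-c$ therefore yields (A.1) for some positive $\ell_i$. Lemma A.1 gives $\Delta(c',i)<\Delta(c,i)$ for $-M<i\le N$, as required.

Conversely, suppose that $\Delta(c,N)$ is strictly decreasing in $c$. By Lemma 1, $\gamma(c)$ is affine with slope $\min_\pi F^\pi$ for all large $c$. Since (4) gives $\mu\Delta(c,N)=chN-\gamma(c)$, we must have $hN<\min_\pi F^\pi\le F^S$. □
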